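# A Kraft inequality for kurtosis and the comparison of continuous-time approximations to SGD for linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

For one-dimensional linear regression with features of low kurtosis, Ankirchner and Perko found that an SDE with constant noise predicts the risk of stochastic gradient descent (SGD) better than the SDE with the true, state-dependent noise. We ask in how many directions of a $d$-dimensional model this can happen. For features with finite fourth moments and independent residuals, the leading error terms of the risk are governed by a $d\times d$ kurtosis matrix. Its possible spectra are exactly the positive ones whose reciprocals sum to at most one. Consequently, at batch size $B$, a subspace of initial values on which the constant-noise SDE has the smaller leading error has dimension at most $2B$, and this is sharp.

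We then extend the inequality to non-infinitesimal learning rates and any number of steps. If the initial error is uncorrelated across eigenmodes, then one-hot features with suitable step-dependent sampling probabilities do at least as well as any given features of the same covariance, in all modes at once. If moreover the learning rates do not exceed the reciprocal of the largest Hessian eigenvalue, SGD is ahead of gradient flow in at most $B$ modes. For such learning rates, any subspace of deterministic initial values on which SGD is ahead has dimension less than $eB$.

**Keywords:** Stochastic gradient descent, gradient flow, stochastic differential equation, weak approximation, multivariate kurtosis, batch size

## 1 Introduction

Let $(\boldsymbol x_{n,b},\boldsymbol y_{n,b})$ be i.i.d. samples from a linear model with features in $\mathbb R^d$. Stochastic gradient descent (SGD) for the square loss, with batch size $B\in\mathbb N$ and learning rates $h_n>0$, is the recursion

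$$\chi_{n+1}=\chi_n-\frac{h_n}{B}\sum_{b=1}^B\big(\langle\chi_n,\boldsymbol x_{n,b}\rangle-\boldsymbol y_{n,b}\big)\boldsymbol x_{n,b}.\tag{1}$$

Write $\mathcal R$ for the population risk, $\theta^*$ for its minimizer and $\Sigma(\theta)$ for the covariance of a single sample gradient. For a constant learning rate $h$, three common continuous-time models of (1) are

$$\begin{aligned}
dX^{\rm GF}_t&=-\nabla\mathcal R(X^{\rm GF}_t)\,dt,\\
dX^{\rm CC}_t&=-\nabla\mathcal R(X^{\rm CC}_t)\,dt+\sqrt{h\Sigma(\theta^*)/B}\,dW_t,\\
dX^{\rm NCC}_t&=-\nabla\mathcal R(X^{\rm NCC}_t)\,dt+\sqrt{h\Sigma(X^{\rm NCC}_t)/B}\,dW_t.
\end{aligned}\tag{2}$$

They are called gradient flow (GF), and stochastic gradient flow with constant covariance (CC-SGF) or non-constant covariance (NCC-SGF).

All three have weak order one. Ankirchner and Perko (2024) therefore rank them by the coefficient of $h$ in the error of the expected risk. For $d=B=1$ they find that the cruder CC-SGF beats NCC-SGF exactly when the kurtosis of the feature lies strictly between 1 and 3. At kurtosis 2 its leading error vanishes. Below 2, their formulas show that SGD on noiseless data is faster than gradient flow.

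In higher dimensions, each coordinate of the features can have low kurtosis, as independent random signs show. So one may expect these effects to persist. This suggests the following question.

*In how many directions at once can the features of a regression problem behave as if they had low kurtosis?*

We show that the batch size alone bounds this number. The reason is that the directions compete for a fixed budget: the reciprocals of their kurtoses sum to at most one. This is the same kind of constraint as the inequality of Kraft (1949) for prefix codes, and it has a converse as well.

**Summary of contributions**

All results concern linear regression under Assumption (A1) below.

- We express the three leading error terms of the risk through a kurtosis matrix and determine its possible spectra exactly (Theorem 2).
- We show that CC-SGF has a smaller leading error than NCC-SGF on subspaces of initial values of dimension at most $2B$, and that this is sharp (Theorem 6). We classify the features for which CC-SGF approximates the risk to second order for all initial values and horizons. They exist exactly when $d\le B+1$ (Proposition 9).
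- For arbitrary learning rates and initial errors uncorrelated across eigenmodes, we show that the errors of SGD in all modes are bounded below by those for suitably sampled one-hot features (Theorem 3).
- For learning rates up to the reciprocal of the largest Hessian eigenvalue and any number of steps, SGD with such initial errors is ahead of GF in at most $B$ modes, which is sharp. For arbitrary subspaces of initial values we obtain the bound $eB$, which is sharp up to the factor $e$ (Theorem 4).

**Related Work** CC-SGF goes back to Mandt et al. (2015) and NCC-SGF to Li et al. (2017, 2019). For least squares, SDE models are studied by Ali et al. (2020) and Schertzer and Pillaud-Vivien (2026). The comparison through leading error terms, in the spirit of Talay and Tubaro (1990), is due to Ankirchner and Perko (2024); see also Perko (2025). Their preprint treats $B=1$, and the published version includes the batch size. Proposition 1 is their expansion, evaluated for general features. Their conclusion for Gaussian features needs a correction when $d\ge2$ (Remark 8).

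For isotropic features our kurtosis matrix is, up to a shift, that of Móri et al. (1994). Its trace is the kurtosis of Mardia (1970), which is classically at least $d^2$. Related scalar constraints are known for SGD. Défossez and Bach (2014) bound the stable learning rate for $B=1$ by $2$ divided by the trace of the Hessian, and attain this bound by importance sampling. The statistical condition number of Jain et al. (2018) is at least $d$. Our results describe the trade-off between individual directions, and follow it through any number of steps.

The second moment recursion for SGD is standard. Bordelon and Pehlevan (2022) solve it for Gaussian features. Velikanov et al. (2023) solve it under a spectral closure assumption, and show that in general the spectrum does not determine the noise. We make no closure assumption. One-hot features serve as hard instances in Jain et al. (2018) and Varre and Flammarion (2022). Here, with freely chosen sampling probabilities, they are the easiest instances.

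The proofs use classical facts on Schur complements (Horn and Johnson, 2013) and determinantal measures (Lyons, 2003). The factor $k!/k^k$ behind the constant $e$ is familiar from determinant maximization (Nikolov, 2015).

## 2 General results on kurtosis and batch size

We write $A^\dagger$ for the transpose, $z^{\otimes2}=zz^\dagger$ and $\langle A,A'\rangle=\operatorname{tr}(A^\dagger A')$. The principal submatrix of $A$ with index set $J$ is $A_J$.

**Assumption (A1)** *We have $\boldsymbol y=\langle\theta^*,\boldsymbol x\rangle+\boldsymbol\varepsilon$, where $\mathbb E|\boldsymbol x|^4<\infty$ and $\kappa:=\mathbb E[\boldsymbol x^{\otimes2}]$ is positive definite. The residual $\boldsymbol\varepsilon$ is independent of $\boldsymbol x$, centered and of variance $\sigma^2<\infty$. The initial value $\chi_0$ is square integrable and independent of the data.*

We call $\kappa$ the covariance, although $\boldsymbol x$ need not be centered. We choose coordinates such that $\theta^*=0$ and $\kappa=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and call the coordinates *modes*. Then

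$$\mathcal R(\theta)=\tfrac12\theta^\dagger\kappa\theta+\tfrac12\sigma^2,\qquad \Sigma(\theta)=\mathcal N(\theta^{\otimes2})+\sigma^2\kappa,$$

where, for symmetric $M$,

$$\mathcal N(M):=\mathbb E\big[(\boldsymbol x^\dagger M\boldsymbol x)\,\boldsymbol x^{\otimes2}\big]-\kappa M\kappa=\mathbb E\big[(\boldsymbol x^{\otimes2}-\kappa)M(\boldsymbol x^{\otimes2}-\kappa)\big].$$

Conditioning on $\chi_n$ in (1) shows that $M_n:=\mathbb E[\chi_n^{\otimes2}]$ satisfies

$$M_{n+1}=(I-h_n\kappa)M_n(I-h_n\kappa)+\frac{h_n^2}{B}\big(\mathcal N(M_n)+\sigma^2\kappa\big).\tag{3}$$

Let $p_1,\dots,p_d>0$ with $\sum_ip_i\le1$. The features are *one-hot with probabilities $p$* if $\boldsymbol x$ takes each of the values $\pm\sqrt{\lambda_i/p_i}\,e_i$ with probability $p_i/2$, and is $0$ otherwise. Such features are bounded and centered, with covariance $\kappa$.

### The kurtosis matrix

For a horizon $T>0$ we define

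$$K_T:=\frac1T\int_0^T\mathbb E\Big[\big|\kappa^{1/2}e^{-s\kappa}\boldsymbol x\big|^2\,\big(\kappa^{-3/2}e^{s\kappa}\boldsymbol x\big)^{\otimes2}\Big]\,ds.\tag{4}$$

For $d=1$ this is $\mathbb E\boldsymbol x^4/\kappa^2$, the kurtosis of a centered feature.

The coefficients in (2) are continuous and of linear growth, so weak solutions exist. Their second moments do not depend on the choice of solution.

**Proposition 1** *Assume (A1). Let $h_n\equiv h$, start all processes in $\theta\in\mathbb R^d$ and set $\zeta:=\kappa^{3/2}e^{-T\kappa}\theta$. For $\bullet\in\{\mathrm{GF},\mathrm{CC},\mathrm{NCC}\}$,*

$$\mathbb E\mathcal R(\chi_{T/h})-\mathbb E\mathcal R(X^\bullet_T)=h\,\mathrm{LE}^\bullet(\theta)+\mathcal O(h^2)$$

*as $h\downarrow0$ with $T/h\in\mathbb N$, where*

$$\begin{aligned}
\mathrm{LE}^{\rm NCC}(\theta)&=-\frac T2|\zeta|^2,\\
\mathrm{LE}^{\rm CC}(\theta)&=\frac{T}{2B}\,\zeta^\dagger\big(K_T-(B+1)I\big)\zeta,\\
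\mathrm{LE}^{\rm GF}(\theta)&=\mathrm{LE}^{\rm CC}(\theta)+\frac{\sigma^2}{4B}\operatorname{tr}\big[\kappa(I-e^{-2T\kappa})\big].
\end{aligned}$$

**Theorem 2** *Assume (A1). For every $T>0$ the eigenvalues $\beta_1,\dots,\beta_d$ of $K_T$ are positive and satisfy*

$$\sum_{i=1}^d\frac1{\beta_i}\le1.\tag{5}$$

*Conversely, let $\kappa$ be given and let $\beta_1,\dots,\beta_d>0$ satisfy (5). Then one-hot features with probabilities $1/\beta_i$ have $K_T=\operatorname{diag}(\beta_1,\dots,\beta_d)$ for all $T>0$.*

### Non-infinitesimal learning rates

For one-hot features we have $\mathcal N(M)_{ii}=\lambda_i^2(1/p_i-1)M_{ii}$. Suppose step $n$ uses one-hot features with probabilities $p_n$. By (3), the mean squared errors $m_{n,i}$ of the modes then satisfy

$$m_{n+1,i}=\rho(h_n\lambda_i,p_{n,i})\,m_{n,i}+\frac{h_n^2\sigma^2\lambda_i}{B},\qquad \rho(z,p):=(1-z)^2+\frac{z^2}{B}\Big(\frac1p-1\Big).\tag{6}$$

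For general features the modes interact, and the diagonal of $M_n$ satisfies no closed recursion. Nevertheless, (6) gives a lower bound.

**Theorem 3** *Assume (A1), and let $M_0$ be diagonal and positive definite.*

*(i) For arbitrary learning rates there are probability vectors $p_0,p_1,\ldots\in(0,1]^d$ such that the solution of (6) with $m_{0,i}=(M_0)_{ii}$ satisfies $(M_n)_{ii}\ge m_{n,i}$ for all $n$ and $i$.*

*(ii) If $h_n\equiv h$ and $\sigma=0$, then for every $n\in\mathbb N$ there is a single probability vector $p\in(0,1]^d$ such that*

$$(M_n)_{ii}\ge\rho(h\lambda_i,p_i)^n\,(M_0)_{ii},\qquad i=1,\dots,d.$$

One-hot features attain the bound in (ii). In that setting, minimizing the expected risk over all feature distributions with covariance $\kappa$ therefore reduces to a minimization over the simplex. For $B=1$, all modes can contract only if $h\lambda_i<2p_i$ for all $i$. Summing over $i$ recovers the condition $h\operatorname{tr}\kappa<2$ of Défossez and Bach (2014).

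Next we compare $n$ steps of SGD with gradient flow at time $T=h_0+\dots+h_{n-1}$. Gradient flow multiplies the squared error of mode $i$ by $e^{-2T\lambda_i}$.

**Assumption (A2)** *We have $h_j\lambda_i\le1$ for all $i$ and $j$.*

**Theorem 4** *Assume (A1) and (A2). Let $n\ge1$ and $T=h_0+\dots+h_{n-1}$.*

*(i) If $M_0$ is diagonal, then $(M_n)_{ii}<e^{-2T\lambda_i}(M_0)_{ii}$ for at most $B$ modes $i$.*

*(ii) Let $V\subseteq\mathbb R^d$ be a subspace such that $\mathbb E\mathcal R(\chi_n)\le\mathcal R(X^{\rm GF}_T)$ for every common initial value $\theta\in V$. Then $\dim V<eB$. For a constant learning rate, the same holds with $\mathbb E\mathcal R(X_T^{\rm CC})$ on the right.*

**Remark 5** Both counts can equal $B$, for every $\kappa$ with $d\ge B$. Take $\sigma=0$ and one-hot features with $p_i=1/(B+\frac12)$ for $i\le B$. For these modes and $0<z<3/(8B)$,

$$\rho(z,p_i)=1-2z+2z^2-\frac{z^2}{2B}<1-2z+2z^2-\frac43z^3\le e^{-2z}.$$

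So (i) is sharp, and (ii) is sharp up to the factor $e$. We do not know whether $\dim V\le B$ always holds in (ii). For the leading error term the sharp bound is $B$, see Theorem 6.

## 3 A comparison of the approximations in dimension $d$

In this section we apply Proposition 1 and Theorem 2. We assume (A1) and a constant learning rate throughout.

### 3.1 Comparison for arbitrary features

**Theorem 6** *Let $T>0$ and let $V\subseteq\mathbb R^d$ be a subspace.*

*(i) If $\min(|\mathrm{LE}^{\rm CC}|,|\mathrm{LE}^{\rm GF}|)<|\mathrm{LE}^{\rm NCC}|$ on $V\setminus\{0\}$, then $\dim V\le2B$. If $\mathrm{LE}^{\rm CC}<0$ on $V\setminus\{0\}$, then $\dim V\le B$.*

*(ii) For every $\kappa$, there are features for which CC-SGF attains the dimension $\min(d,2B)$ in the first statement of (i), for all $T$ at once. The same holds for $\min(d,B)$ in the second statement.*

*(iii) If $d\ge2B+2$, there is a subspace of codimension $2B$ at whose non-zero points*
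$$|\mathrm{LE}^{\rm NCC}|<\mathrm{LE}^{\rm CC}\le\mathrm{LE}^{\rm GF}.$$

*(iv) If $\theta\neq0$ is random and $\zeta/|\zeta|$ is uniform on the sphere, then*

$$\mathbb P\big(|\mathrm{LE}^{\rm CC}(\theta)|\le|\mathrm{LE}^{\rm NCC}(\theta)|\big)\le\Big(\frac{2B+1}{d}\Big)^{d/2}.$$

**Proof** Order the eigenvalues of $K_T$ as $\beta_1\le\dots\le\beta_d$. The map $\theta\mapsto\zeta$ is a linear bijection. With $q:=\zeta^\dagger K_T\zeta/|\zeta|^2$, Proposition 1 gives

$$\frac{\mathrm{LE}^{\rm GF}}{|\mathrm{LE}^{\rm NCC}|}\ge\frac{\mathrm{LE}^{\rm CC}}{|\mathrm{LE}^{\rm NCC}|}=\frac{q-B-1}{B}.\tag{7}$$

(i) The hypotheses imply $q<m$ on $V\setminus\{0\}$, with $m=2B+1$ and $m=B+1$ respectively. Let $r=\dim V\ge1$. The min-max principle gives $\beta_r<m$. Hence $r/m<\sum_{i\le r}1/\beta_i\le1$.

(ii) Let $r=\min(d,m-1)$. Choose $\beta_i=m-\frac12$ for $i\le r$, and the other $\beta_i$ so large that (5) holds. Apply Theorem 2 and (7) with $V=\operatorname{span}(e_1,\dots,e_r)$.

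(iii) Since $d>2B+1$, we have $(2B+1)/\beta_{2B+1}\le\sum_{i\le2B+1}1/\beta_i<1$. Thus $q>2B+1$ whenever $\zeta\ne0$ lies in the span of the eigenvectors for $\beta_{2B+1},\dots,\beta_d$. Now use (7).

(iv) We may take $\zeta$ standard normal. With $m=2B+1$,

$$\mathbb P(q\le m)\le\mathbb E\exp\Big(\frac{|\zeta|^2}2-\frac{\zeta^\dagger K_T\zeta}{2m}\Big)=\prod_{i=1}^d\Big(\frac m{\beta_i}\Big)^{1/2}\le\Big(\frac md\Big)^{d/2},$$

by (5) and the AM-GM inequality. ■

### 3.2 Comparison for Gaussian features

For any features, (4) gives

$$(K_T)_{ii}=\sum_{j=1}^d\frac{\lambda_j}{\lambda_i^3}\,\mathbb E[\boldsymbol x_i^2\boldsymbol x_j^2]\;\frac1T\int_0^Te^{2s(\lambda_i-\lambda_j)}\,ds.\tag{8}$$

**Proposition 7** *If $\boldsymbol x$ is centered Gaussian, then $K_T$ is diagonal, with*

$$(K_T)_{ii}=3+\sum_{j\ne i}\frac{\lambda_j^2}{\lambda_i^2}\,\frac1T\int_0^Te^{2s(\lambda_i-\lambda_j)}\,ds.$$

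*For $B=1$ and $d\ge2$, NCC-SGF has a strictly smaller leading error than CC-SGF at every $\theta\ne0$. If $\kappa$ is a multiple of the identity, then CC-SGF has the strictly smaller leading error at $\theta\neq0$ exactly when $d<2B-1$.*

**Proof** The coordinates of $\boldsymbol x$ are independent and symmetric, so the off-diagonal entries of (4) vanish. Insert $\mathbb E\boldsymbol x_i^4=3\lambda_i^2$ and $\mathbb E[\boldsymbol x_i^2\boldsymbol x_j^2]=\lambda_i\lambda_j$, $j\ne i$, into (8). The remaining claims follow from (7), with $q>3$ and $q=d+2$ respectively. ■

**Remark 8** Proposition 4 in the preprint version of Ankirchner and Perko (2024) gives a tie between the two SDEs for Gaussian features and $B=1$ in every dimension. The computation preceding it identifies $\kappa\theta^{\otimes2}\kappa$ with $(\theta^\dagger\kappa\theta)\kappa$, which is valid only for $d=1$. The Gaussian noise covariance is

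$$\Sigma(\theta)=\kappa\theta^{\otimes2}\kappa+(\theta^\dagger\kappa\theta)\kappa+\sigma^2\kappa.$$

This does not affect their general expansions or their one-dimensional formulas.

### 3.3 When CC-SGF is of second order

**Proposition 9** *We have $\mathrm{LE}^{\rm CC}(\theta)=0$ for all $\theta$ and all $T>0$ if and only if $\boldsymbol x$ lies almost surely in the union of the eigenspaces of $\kappa$ and*

$$\mathbb E\big[|\boldsymbol x|^2\boldsymbol x^{\otimes2}\big]=(B+1)\kappa^2.$$

*For a given $\kappa$, such features exist if and only if $d\le B+1$.*

**Proof** The error vanishes identically if and only if $K_T=(B+1)I$ for all $T$. In that case (8) is bounded in $T$. This forces $\boldsymbol x_i\boldsymbol x_j=0$ almost surely whenever $\lambda_i>\lambda_j$, so $\boldsymbol x$ lies in the union of the eigenspaces.

For any features supported on this union, the exponentials in (4) cancel and $K_T=\kappa^{-1}\mathbb E[|\boldsymbol x|^2\boldsymbol x^{\otimes2}]\kappa^{-1}$. This proves the equivalence. The existence statement is Theorem 2 with all $\beta_i=B+1$. ■

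For example, features uniformly distributed on the unit sphere of $\mathbb R^{B+1}$ have this property.

## 4 Proof of Proposition 1 and Theorems 2, 3 and 4

Theorem 2 follows from a Cauchy-Schwarz argument. The difficulty in Theorems 3 and 4 is to iterate it. The inequality constrains eigenvalues, while the matrices $M_n$ need not commute with $\kappa$ or with each other. We therefore transfer it to Cholesky pivots, which behave well under both operations in (3): addition and conjugation by diagonal matrices.

### 4.1 Preliminaries

**Lemma 10** *Let $a,b$ be random vectors in $\mathbb R^k$ with $\mathbb E[|a|^2|b|^2]<\infty$ and $\mathbb E[ab^\dagger]=I$. Then $K:=\mathbb E[|a|^2b^{\otimes2}]$ is positive definite and $\operatorname{tr}K^{-1}\le1$. If $k\ge2$, then $K-I$ is positive definite.*

**Proof** Every $v\in\mathbb R^k$ satisfies $v=\mathbb E[a\langle b,v\rangle]$, so $|v|^2\le v^\dagger Kv$ by Jensen's inequality. Moreover,

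$$(\operatorname{tr}K^{-1})^2=\big(\mathbb E\langle a,K^{-1}b\rangle\big)^2\le\mathbb E\big[|a|^2|K^{-1}b|^2\big]=\operatorname{tr}(K^{-1}KK^{-1})=\operatorname{tr}K^{-1}.$$

If $k\ge2$, every eigenvalue of $K^{-1}$ is therefore less than 1. ■

The *pivots* of a positive semi-definite $k\times k$ matrix $A$ are

$$\delta_i(A):=\inf\{v^\dagger Av:\ v_i=1,\ v_l=0\text{ for all }l>i\},\qquad i=1,\dots,k.$$

Their standard properties are collected in Lemma 14 in the Appendix. For $k\ge2$ set

$$\mathcal Q_k:=\Big\{\nu\in(0,\infty)^k:\ \sum_{i=1}^k\frac1{1+\nu_i}\le1\Big\}.$$

**Lemma 11** *Let $k\ge2$.*

*(i) If the vector of eigenvalues of a positive definite matrix $N$ lies in $\mathcal Q_k$, then so does its vector of pivots.*

*(ii) The set $\mathcal Q_k$ is closed under coordinatewise geometric means.*

*(iii) Every $\nu\in\mathcal Q_k$ satisfies $\prod_i\nu_i\ge(k-1)^k$.*

**Proof** Let $S_r$ be the $r$-th elementary symmetric polynomial and $w_i=1/\nu_i$. Expanding the products gives

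$$\Big(1-\sum_i\frac{w_i}{1+w_i}\Big)\prod_i(1+w_i)=\sum_{r=0}^k(1-r)S_r(w).$$

Hence

$$\nu\in\mathcal Q_k\iff\sum_{r=2}^k(r-1)\,S_r(1/\nu_1,\dots,1/\nu_k)\le1.\tag{9}$$

(i) Write $N=LL^\dagger$ with $L$ lower triangular, so that $N^{-1}=(L^{-1})^\dagger L^{-1}$. For every index set $J$, the Cauchy-Binet formula writes $\det(N^{-1})_J$ as a sum of squared minors of $L^{-1}$. Keeping only the principal minor gives

$$\det(N^{-1})_J\ge\big(\det(L^{-1})_J\big)^2=\prod_{i\in J}\frac1{\delta_i(N)}.$$

Sum over all $J$ with $|J|=r$. The left side becomes $S_r$ of the reciprocal eigenvalues, and the right side becomes $S_r$ of the reciprocal pivots. Now use (9).

(ii) Apply the AM-GM inequality to each monomial in (9).

(iii) With $p_i=1/(1+\nu_i)$,

$$\nu_i=\frac{1-p_i}{p_i}\ge\frac1{p_i}\sum_{l\ne i}p_l\ge\frac{k-1}{p_i}\prod_{l\ne i}p_l^{1/(k-1)}.$$

Multiply over $i$. ■

### 4.2 Proof of the results on leading error terms

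**Proof of Proposition 1** We argue directly with second moments, since the features may be unbounded. Put $\mathcal AM=\kappa M+M\kappa$. By Itô's formula, the second moment matrix of each process in (2) solves

$$\dot M=-\mathcal AM+hF(M),\qquad M(0)=\theta^{\otimes2},\tag{10}$$

with $F^{\rm GF}=0$, $F^{\rm CC}=\sigma^2\kappa/B$ and $F^{\rm NCC}(M)=(\mathcal N(M)+\sigma^2\kappa)/B$. Define

$$F^{\rm SGD}(M):=F^{\rm NCC}(M)-\tfrac12(\kappa^2M+M\kappa^2).$$

We have $\frac12\mathcal A^2M=\kappa M\kappa+\frac12(\kappa^2M+M\kappa^2)$. So for $F=F^{\rm SGD}$, the time-$h$ map of (10) and the map (3) are affine maps whose coefficients differ by $\mathcal O(h^3)$. Both have Lipschitz constant $1+\mathcal O(h)$. After $T/h$ steps the results differ by $\mathcal O(h^2)$.

For each of the four choices of $F$, variation of constants gives

$$\tfrac12\langle\kappa,M(T)\rangle=\tfrac12\theta^\dagger\kappa e^{-2T\kappa}\theta+\frac h2\int_0^T\langle\kappa e^{-2s\kappa},F(Z_s)\rangle\,ds+\mathcal O(h^2),$$

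where $Z_s:=(e^{-(T-s)\kappa}\theta)^{\otimes2}=(\kappa^{-3/2}e^{s\kappa}\zeta)^{\otimes2}$. The claims follow by subtraction, using

$$\begin{aligned}
\int_0^T\big\langle\kappa e^{-2s\kappa},\tfrac12(\kappa^2Z_s+Z_s\kappa^2)\big\rangle\,ds&=T|\zeta|^2,\\
\int_0^T\langle\kappa e^{-2s\kappa},\mathcal N(Z_s)\rangle\,ds&=T\,\zeta^\dagger(K_T-I)\zeta,\\
\int_0^T\langle\kappa e^{-2s\kappa},\kappa\rangle\,ds&=\tfrac12\operatorname{tr}\big[\kappa(I-e^{-2T\kappa})\big].
\end{aligned}$$

■

**Proof of Theorem 2** Let $s$ be uniform on $[0,T]$ and independent of $\boldsymbol x$. The vectors $a=\kappa^{1/2}e^{-s\kappa}\boldsymbol x$ and $b=\kappa^{-3/2}e^{s\kappa}\boldsymbol x$ satisfy $\mathbb E[ab^\dagger]=I$ and $\mathbb E[|a|^2b^{\otimes2}]=K_T$. Lemma 10 gives (5).

For one-hot features, $|a|^2b^{\otimes2}$ equals $p_i^{-2}e_i^{\otimes2}$ with probability $p_i$, for each $i$, and is zero otherwise. Hence $K_T=\operatorname{diag}(1/p_1,\dots,1/p_d)$. ■

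### 4.3 Proof of the one-hot lower bound

We label the pivots of a submatrix $A_J$ by the elements of $J$.

**Lemma 12** *Assume (A1). Let $|J|=k\ge2$ and let $(M_0)_J$ be positive definite. Write $\delta_{n,i}=\delta_i((M_n)_J)$ and $z_{n,i}=h_n\lambda_i$. There are vectors $\nu_n\in\mathcal Q_k$, indexed by $J$, such that for all $n\ge0$ and $i\in J$,*

$$\delta_{n+1,i}\ge\Big((1-z_{n,i})^2+\frac{z_{n,i}^2\nu_{n,i}}B\Big)\delta_{n,i}+\frac{h_n^2\sigma^2\lambda_i}B,\tag{11}$$

$$(M_{n+1})_{ii}\ge(1-z_{n,i})^2(M_n)_{ii}+\frac{z_{n,i}^2\nu_{n,i}}B\,\delta_{n,i}.\tag{12}$$

**Proof** Let $M=M_n$ and suppose inductively that $M_J$ is positive definite. Write $M_J=LL^\dagger$ with $L$ lower triangular, and set

$$a=L^{-1}(M\boldsymbol x)_J,\qquad b=L^{-1}\kappa_J^{-1}\boldsymbol x_J.$$

Since $\kappa$ is diagonal, $\mathbb E[(M\boldsymbol x)_J\boldsymbol x_J^\dagger]=M_J\kappa_J$. Thus $\mathbb E[ab^\dagger]=I$. The Schur complement of $M_J$ in $M$ is positive semi-definite, so

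$$|a|^2=(M\boldsymbol x)_J^\dagger M_J^{-1}(M\boldsymbol x)_J\le\boldsymbol x^\dagger M\boldsymbol x.$$

With $K=\mathbb E[|a|^2b^{\otimes2}]$ and $\boldsymbol x_J=\kappa_JLb$, we obtain

$$\mathcal N(M)_J\succeq\kappa_JL\,(K-I)\,L^\dagger\kappa_J.\tag{13}$$

By Lemma 10, $K-I$ is positive definite and its eigenvalues form a vector in $\mathcal Q_k$. Put $\nu_{n,i}:=\delta_i(K-I)$. Then $\nu_n\in\mathcal Q_k$ by Lemma 11(i).

Write $K-I=\tilde L\tilde L^\dagger$ with $\tilde L$ lower triangular. The right side of (13) has the lower triangular factor $\kappa_JL\tilde L$. Lemma 14 therefore gives

$$\mathcal N(M)_{ii}\ge\delta_i(\mathcal N(M)_J)\ge\lambda_i^2\,\delta_{n,i}\,\nu_{n,i}.$$

Now restrict (3) to $J$. Taking diagonal entries gives (12). Taking pivots and using Lemma 14(i) and (ii) gives (11). Finally, (13) shows that $(M_{n+1})_J$ is positive definite. ■

**Proof of Theorem 3** For $d=1$ take all probabilities equal to 1 and use $\mathcal N(M_n)\ge0$. For $d\ge2$ apply Lemma 12 with $J=\{1,\dots,d\}$. Since $M_0$ is diagonal, $\delta_{0,i}=(M_0)_{ii}$.

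Given $\nu\in\mathcal Q_d$, let $p(\nu)$ be the probability vector proportional to $(1/(1+\nu_i))_i$. Then $p(\nu)_i\ge1/(1+\nu_i)$, that is $\nu_i\ge1/p(\nu)_i-1$.

(i) Take $p_n=p(\nu_n)$. Induction with (6) and (11) gives $m_{n,i}\le\delta_{n,i}\le(M_n)_{ii}$.

(ii) Let $\bar\nu$ be the coordinatewise geometric mean of $\nu_0,\dots,\nu_{n-1}$. It lies in $\mathcal Q_d$ by Lemma 11(ii). With $z=h\lambda_i$, inequality (11) and Hölder's inequality give

$$\frac{(M_n)_{ii}}{(M_0)_{ii}}\ge\prod_{j<n}\Big((1-z)^2+\frac{z^2\nu_{j,i}}B\Big)\ge\Big((1-z)^2+\frac{z^2\bar\nu_i}B\Big)^n.$$

Take $p=p(\bar\nu)$. ■

### 4.4 Proof of the comparison with gradient flow

Fix $n\ge1$, and put $T=\sum_{j<n}h_j$ and $H=\sum_{j<n}h_j^2$. For every mode with $(M_0)_{ii}>0$ let

$$r_i:=\frac{(M_n)_{ii}}{e^{-2T\lambda_i}(M_0)_{ii}}$$

be the ratio of the mean squared errors of SGD and GF. The next lemma does not require $M_0$ to be diagonal.

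**Lemma 13** *Assume (A1) and (A2). If $|J|=k\ge2$ and $(M_0)_J$ is positive definite, then*

$$\sum_{i\in J}\frac{\log r_i}{\lambda_i^2}\ge H\left(k\log\frac{k-1}B+\log\frac{\det(M_0)_J}{\prod_{i\in J}(M_0)_{ii}}\right).\tag{14}$$

**Proof** We first show that

$$(1-z)^2+z^2t\ge e^{-2z}\,t^{z^2},\qquad z\in[0,1],\ t>0.\tag{15}$$

This is clear for $z=1$. For $z<1$, the weighted AM-GM inequality gives

$$(1-z^2)\frac{1-z}{1+z}+z^2t\ge\Big(\frac{1-z}{1+z}\Big)^{1-z^2}t^{z^2}.$$

Since $\log\frac{1+z}{1-z}=2\sum_{l\ge0}\frac{z^{2l+1}}{2l+1}\le\frac{2z}{1-z^2}$, inequality (15) follows.

We use the notation of Lemma 12. For $i\in J$ put $\gamma_i=\delta_{0,i}/(M_0)_{ii}\in(0,1]$ and

$$w_{l,i}:=(M_0)_{ii}\prod_{j<l}\Big((1-z_{j,i})^2+z_{j,i}^2\frac{\gamma_i\nu_{j,i}}B\Big).$$

As $\gamma_i\le1$, inequality (11) gives $\delta_{l,i}\ge\gamma_iw_{l,i}$ for all $l$. Inserting this into (12) gives $(M_l)_{ii}\ge w_{l,i}$ by induction. Applying (15) to each factor of $w_{n,i}$, we find

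$$\frac{\log r_i}{\lambda_i^2}\ge\sum_{j<n}h_j^2\log\frac{\gamma_i\nu_{j,i}}B.$$

Sum over $i\in J$. Lemma 11(iii) and the identity $\prod_{i\in J}\delta_{0,i}=\det(M_0)_J$ yield (14). ■

**Proof of Theorem 4** (i) Suppose a set $J$ of $B+1$ modes satisfies the strict inequality. Then $(M_0)_{ii}>0$ and $r_i<1$ for all $i\in J$. The left side of (14) is negative and the right side is zero, a contradiction.

(ii) By (3) and (10), each expected risk in question is a quadratic form in $\theta$ plus a constant. The quadratic forms do not depend on $\sigma$, and those of GF and CC-SGF coincide. Scaling $\theta\in V$ shows that the assumed inequality holds between the quadratic forms. We may therefore assume $\sigma=0$ and consider only GF.

Suppose $k:=\dim V\ge eB$. Then $k\ge3$. Let $D=\kappa^{3/2}e^{-T\kappa}$, let $P$ be the orthogonal projection onto $DV$, and put $c_i=P_{ii}$. Start SGD and GF in $D^{-1}P\xi\in V$, where $\xi$ is standard normal and independent of the data. Then $M_0=D^{-1}PD^{-1}$.

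Mode $i$ contributes $c_i/(2\lambda_i^2)$ to the expected risk of GF. If $c_i>0$, it contributes $r_i$ times this amount to the expected risk of SGD. If $c_i=0$, its contribution for SGD is non-negative. The hypothesis and $\log r\le r-1$ thus give

$$\sum_{i:\,c_i>0}\frac{c_i}{\lambda_i^2}\log r_i\le\sum_{i:\,c_i>0}\frac{c_i}{\lambda_i^2}(r_i-1)\le0.\tag{16}$$

By Lemma 15, the numbers $\mu_J=\det P_J$, $|J|=k$, form a probability distribution with $\sum_{J\ni i}\mu_J=c_i$. Write $c^J=\prod_{i\in J}c_i$. If $\mu_J>0$, then Lemma 13 applies to $J$, and the last fraction in (14) equals $\mu_J/c^J$. Averaging (14) with respect to $\mu$ gives

$$\sum_{i:\,c_i>0}\frac{c_i}{\lambda_i^2}\log r_i\ge H\Big(k\log\frac{k-1}B-\sum_{J:\,\mu_J>0}\mu_J\log\frac{c^J}{\mu_J}\Big).$$

By Jensen's inequality and $\sum_ic_i=k$,

$$\sum_{J:\,\mu_J>0}\mu_J\log\frac{c^J}{\mu_J}\le\log\sum_{|J|=k}c^J\le\log\frac{k^k}{k!}.$$

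Together with (16), this shows $k!\,(1-1/k)^k\le B^k$. However, for $k\ge3$ Stirling's lower bound gives

$$k!\Big(1-\frac1k\Big)^k\ge\frac8{27}\sqrt{6\pi}\,\Big(\frac ke\Big)^k>\Big(\frac ke\Big)^k\ge B^k,$$

a contradiction. ■

## 5 Appendix: results from linear algebra

The following facts are classical. We include their short proofs.

**Lemma 14** *Let $A,A'$ be positive semi-definite $k\times k$ matrices.*

*(i) The map $\delta_i$ is non-negative, positively homogeneous and monotone for $\preceq$. It satisfies $\delta_i(A+A')\ge\delta_i(A)+\delta_i(A')$. Moreover $\delta_i(A)\le A_{ii}$, with equality if $A$ is diagonal.*

*(ii) If $C$ is diagonal, then $\delta_i(CAC)\ge C_{ii}^2\,\delta_i(A)$.*

*(iii) If $A=LL^\dagger$ with $L$ invertible and lower triangular, then $\delta_i(A)=L_{ii}^2$. In particular $\prod_i\delta_i(A)=\det A$.*

**Proof** Part (i) is immediate from the definition as an infimum. In (ii) we may assume $C_{ii}\ne0$. Then $Cv/C_{ii}$ is admissible in the infimum whenever $v$ is. In (iii), every admissible $v$ satisfies $v^\dagger Av\ge(L^\dagger v)_i^2=L_{ii}^2$. Equality holds for the admissible vector $v=L_{ii}(L^\dagger)^{-1}e_i$. ■

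**Lemma 15** *Let $P$ be an orthogonal projection of rank $k$ in $\mathbb R^d$. The numbers $\mu_J=\det P_J$, $|J|=k$, are non-negative, sum to 1 and satisfy $\sum_{J\ni i}\mu_J=P_{ii}$.*

**Proof** Write $P=UU^\dagger$ with $U\in\mathbb R^{d\times k}$ and $U^\dagger U=I$. Each $\mu_J$ is the square of a minor of $U$. The Cauchy-Binet formula gives

$$\det\big(U^\dagger\operatorname{diag}(g)\,U\big)=\sum_{|J|=k}\mu_J\prod_{i\in J}g_i.$$

Evaluate this identity and its derivative with respect to $g_i$ at $g=(1,\dots,1)$. ■
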